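# Minimising the Maximum Laplacian Eigenvalue of Sparse Random Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We describe the edge weights that minimise the largest Laplacian eigenvalue of the binomial random bipartite graph with constant mean degrees. Outside any fixed neighbourhood of one exceptional level of the dual embedding, optimal weights split the graph into components of logarithmic size. The limit distribution of the embedding is therefore purely atomic. It has an atom at every rational level and at most one other, which can be irrational. The share of vertices in components of unbounded size is the same for all optimal weightings, and it is given by the largest root of an equation of Erdős–Rényi type. For colour classes of equal size it is positive exactly when the mean degree exceeds $e$.

**Keywords:** bipartite graph, random graph, weighted Laplacian matrix, graph embedding, phase transition

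**MSC 2020:** 05C50, 05C80, 60C05, 90C22, 90C35

## 1 Introduction

Non-negative weights $w$ on the edges of a graph $G=(V,E)$ define the Laplacian $L_w=\sum_{ij\in E}w_{ij}(e_i-e_j)(e_i-e_j)^T$. Fiedler [5] studied the problem

$$\lambda^*(G)=\min\Big\{\lambda_{\max}(L_w)\colon w\ge0,\ \sum_{ij\in E}w_{ij}=1\Big\}. \tag{1.1}$$

By semidefinite duality [6], $1/\lambda^*(G)$ is the value of the embedding problem

$$\text{minimise }\sum_{i\in V}\|x_i\|^2\quad\text{s.t.}\quad\|x_i-x_j\|\ge1\ \ (ij\in E). \tag{1.2}$$

Helmberg, Rocha and Schwerdtfeger [8] solved both problems combinatorially for bipartite graphs, with white vertices $W$ and black vertices $B$; see also Poljak [11]. The graph splits into balanced subgraphs. One with $k$ white and $l$ black vertices is embedded in the two points $-t/(1+t)$ and $1/(1+t)$, where $t=l/k$. We call $t$ the *level* of its vertices and write $t(u)$ for the level of $u$. This embedding is a top eigenvector of every optimally weighted Laplacian. The *components* of an optimal weighting are those of the subgraph of edges with positive weight. Each lies on one level.

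The aim of this line of research is to read the structure of a graph from its optimised eigenspace. The algorithm leaves open what one should expect to see: which levels occur, how large the components are, and what the multiplicity of $\lambda^*$ is. We study these questions for the random bipartite graph $G=G(m,n,p)$ with $m$ white vertices, $n$ black vertices and independent edges of probability $p$, where

$$n\to\infty,\qquad pm\to a>0,\qquad pn\to b>0. \tag{1.3}$$

Above a threshold of order $\log n/n$ the whole graph is balanced [3], and there is only one level.

Levels are balanced loads in the sense of Hajek [7]. Anantharam and Salez [2] proved that the distribution of such loads converges along locally convergent graph sequences, and described the limit by a distributional fixed point equation. Leconte, Lelarge and Massoulié [10] found the limit of the associated capacitated matching numbers, extending [4, 9]. The existence of the limits in Section 3 is a result of this kind. To our knowledge, earlier work does not decide whether the limit distribution has a continuous part, on how many levels large components can appear, or how much of the graph they contain.

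Our answers involve one family of random variables. Put

$$\alpha_t(G)=\max\{t|I\cap W|+|I\cap B|\colon I\text{ independent}\},\qquad d_t(G,v)=\alpha_t(G)-\alpha_t(G-v).$$

For a uniformly random white vertex $v$ and all but countably many $t$, the value $d_t(G,v)$ converges in law to a variable $D_t$. These variables increase stochastically with $t$, and $D_{t-},D_{t+}$ denote their one-sided limits.

The main tool is an exact formula for the probability that a given subgraph occurs in the decomposition. It counts forbidden pairs, as Reineke's Harder–Narasimhan recursion for quiver representations does [12]. We observe that the rest of the graph enters this count only through $\alpha_t$. Adding or deleting vertices then shows that large components can occur only where $a\,\mathbb ED_t$ crosses $1$.

Section 2 refines the decomposition of [8], and Section 3 constructs the limits. Section 4 isolates the exceptional level, and Section 5 measures the large components. Below, "whp" means with probability tending to $1$, and $\Delta_t$ is the unit mass at $t$. We write $s(k,l)\ge1$ for the number of stable spanning trees of $K_{k,l}$ (Definition 2.1), with $s(1,0)=1$ and $s(k,0)=0$ for $k\geq 2$. For coprime $k,l$ these are the balanced trees of [8].

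**Theorem 1.1.** *Assume (1.3). There are $t^*>0$, $\theta\ge0$, $\kappa>0$ and a measure $\mu$ on $[0,\infty)$, depending only on $a$ and $b$, with the following properties.*

1. *For every $\delta>0$, whp all components of all optimal weightings with level outside $(t^*-\delta,t^*+\delta)$ have $O(\log n)$ vertices.*

2. *In probability, $p\sum_{u\in W}\Delta_{t(u)}\to\mu$ weakly and $p/\lambda^*(G)\to\int\frac{t}{1+t}\,\mu(dt)$. With $A(t)=b+\int(t-s)_+\,\mu(ds)$,*
$$\mu=\theta\Delta_{t^*}+\sum_{k\ge1,\,l\ge0}k\,z(k,l)\,\Delta_{l/k},\qquad z(k,l)=s(k,l)\frac{a^kb^l}{k!\,l!}e^{-kA(l/k)}. \tag{1.4}$$
*Thus $\mu$ is purely atomic, every non-negative rational is an atom, and there is at most one irrational atom.*

3. *For every $\varepsilon>0$ and every sufficiently large constant $L$, whp each optimal weighting has between $(\theta-\varepsilon)/p$ and $(\theta+\varepsilon)/p$ white vertices in components with more than $L$ vertices. Whp the multiplicity of $\lambda^*$ is $(\kappa+o(1))/p$ for all optimal weightings.*

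4. *The level $t^*$ is the unique number with $a\,\mathbb ED_{t^*-}\le1\le a\,\mathbb ED_{t^*+}$, and $\theta$ is the largest root of*
$$\theta=a\,\mathbb E\big(1-e^{-\theta D_{t^*+}}\big). \tag{1.5}$$

5. *Let $a=b=c$. Then $\theta=\gamma^*-\gamma_*$, the difference between the largest and the smallest root of $x=c\exp(-ce^{-x})$. For $c<e$, whp all components have $O(\log n)$ vertices. For $c=e$ we have $\theta=0$. For $c>e$ we have $\theta>0$ and $t^*=1$.*

6. *Every positive real number equals $t^*$ for some $(a,b)$ with $\theta>0$.*

## 2 Properties of optimal decompositions

**Notation:** Graphs are bipartite, and their white vertices are linearly ordered. A graph $K$ of *size* $(k,l)$ has $k$ white and $l$ black vertices, and $t(K)=l/k\in[0,\infty]$.

If $k,l\ge1$, then $K$ is *balanced* if $|N_K(Q)|\ge t(K)|Q|$ for all $Q\subseteq W(K)$. Sets attaining equality are *tight*. By Hall's theorem, $K$ is balanced if and only if it carries a *flow*: non-negative edge values that sum to $t(K)$ at white vertices and to $1$ at black vertices. A set is tight if and only if it contains every white vertex that sends flow into its neighbourhood.

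**Definition 2.1.** *A graph $K$ is* stable *if it is a single vertex, or if it is balanced and $W(K)$ is the only tight set containing its first white vertex. For disjoint graphs write $K\prec K'$ if $t(K)<t(K')$, or if $t(K)=t(K')$ and the first white vertex of $K$ precedes that of $K'$.*

**Lemma 2.2.** *Every graph has a unique partition into stable induced subgraphs, its* pieces, *such that no edge joins $W(K)$ to $B(K')$ when $K\prec K'$. Every stable graph has a stable spanning tree.*

*Proof.* Give the $i$-th white vertex the mass $\omega_i=1+\eta^i$, with $\eta>0$ sufficiently small, and put $\sigma(K)=|B(K)|/\omega(W(K))$. Then $\sigma$ orders disjoint subgraphs containing both colours strictly, and as $\prec$ does. A proper subset of $W(K)$ has larger average mass than $W(K)$ exactly if it contains the first white vertex. Hence a graph without isolated vertices is stable if and only if
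$$|N_K(Q)|>\sigma(K)\,\omega(Q)\qquad(\emptyset\ne Q\subsetneq W(K)).$$

The one-vertex parts must be the isolated vertices, so remove these. Choose an inclusion-minimal minimiser $Q$ of $|N(Q)|/\omega(Q)$. Then $Q\cup N(Q)$ is stable, and no set has a smaller ratio in the remaining graph. Iteration gives existence. In any partition of the required kind, $|N(Q)|\ge\sum_K\sigma(K)\omega(Q\cap K)$. By stability the white set of its first part is the only minimiser, and uniqueness follows by induction.

A stable graph admits a transportation plan with supplies $\sigma(K)\omega_i$ and demands $1$. A basic plan is supported on a forest whose components all have the same $\sigma$. It is therefore a spanning tree, and positivity of the plan on all its edges makes this tree stable. $\square$

Deleting some pieces leaves the others as the pieces of the remaining graph. Put $f_t(Q)=t|Q|-|N(Q)|$ for $Q\subseteq W$, so that $\alpha_t=|B|+\max f_t$. Let $Q_t(G)$ be the set of white vertices of level at most $t$.

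**Lemma 2.3.**

1. *The vertices of a piece $K$ have level $t(K)$. Every component $C$ of an optimal weighting lies in a piece $K$ and has $t(C)=t(K)$. The multiplicity of $\lambda^*$ is the number of components with an edge.*
2. *For $t>0$, the maximisers of $f_t$ consist of all white vertices of level below $t$ together with a tight set of the subgraph on level $t$. In particular, $Q_t(G)$ is the largest maximiser. If the pieces have sizes $(k_j,l_j)$, then*
$$\alpha_t(G)=|B|+\sum_{u\in W}(t-t(u))_+=\sum_j\max(tk_j,l_j). \tag{2.1}$$

*Proof.* 1. By [8, Lemma 2.11], a partition into balanced subgraphs yields the optimal embedding if no white vertex has a neighbour of higher level. This gives the first assertion.

The optimality conditions [8, (5.1), (5.2)] say that an optimal weighting vanishes between levels and is a positive multiple of a flow on each level. The white vertices of the first piece on a level can only send flow to its own black vertices, and they saturate them. By induction all flow stays inside pieces. Conservation of flow gives $t(C)=t(K)$. On each component with an edge, the embedding is an eigenvector whose signs follow the colours, so Perron–Frobenius gives the multiplicity.

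2. Each level is balanced, so $f_t(Q)\le\sum_{u\in Q}(t-t(u))\le\sum_{u\in W}(t-t(u))_+$. Equality holds exactly for the stated sets. $\square$

**Lemma 2.4.** *Let $v$ be white.*

1. *We have $Q_t(G-v)\subseteq Q_t(G)$. The difference $F_t(G,v)$ is empty for $t<t(v)$. For $t\ge t(v)$ it contains $v$ and is connected through common neighbours. Moreover,*
$$d_t(G,v)=\int_0^t|F_s(G,v)|\,ds\le t. \tag{2.2}$$
2. *If $K$ is a union of pieces of $G-v$, then $d_t(G,v)\le d_t(G-K,v)$. Equality holds if their levels are at most $t$.*
3. *If $K$ is a union of pieces of $G$ and $v\notin K$, then $d_t(G,v)\ge d_t(G-K,v)$. Equality holds if their levels are at least $t$.*

*Proof.* 1. The inclusion follows from supermodularity of $f_t$, and the two sets agree if $v\notin Q_t(G)$. The gain from adding $F_t$ to $Q_t(G-v)$ is the sum of the gains of its connected parts, each of which is non-negative. A part avoiding $v$ would contradict the maximality of $Q_t(G-v)$. Finally, $|Q_t|$ is the right derivative of $\alpha_t$.

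2 and 3. Always $\alpha_t(G)\le\alpha_t(K)+\alpha_t(G-K)$, and (2.1) gives equality for unions of pieces. This proves both inequalities.

For equality in 2, part 1 provides an optimal independent set of $G-K$ whose black vertices have level above $t$ in $G-v$. We may add $W(K)$ to it. For equality in 3, it provides an optimal independent set of $G-K-v$ whose white vertices have level below $t$ in $G$. We may add $B(K)$ to it. $\square$

**Remark.** This proof does not use the order of the white vertices. The lemma therefore holds for the same pieces with the colours exchanged and the levels inverted.

The *$R$-ball* around a vertex is the union of all paths of length at most $R$ that start there.

**Lemma 2.5.** *Let $t,\delta>0$ and $R=2\lceil(t+3\delta)/\delta\rceil$. Suppose that the $R$-balls around a white vertex $v$ in two graphs $G$ and $G'$ are identified by an isomorphism. Then $d_t(G,v)\le d_{t+3\delta}(G',v)$ under either of the following conditions.*

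1. *Every white vertex of the ball with level at most $t+\delta$ in $G$ has level at most $t+2\delta$ in $G'$.*
2. *The same holds for the levels in $G-v$ and $G'-v$.*

*Proof.* For disjoint $X,Q$ write $f_s(X\mid Q)=f_s(X\cup Q)-f_s(Q)$. This increases with $s$ and $Q$, and depends only on vertices within distance two of $X$. Primes refer to $G'$.

1. By (2.2), some $s\in[t+2\delta,t+3\delta]$ has $|F_s(G',v)|\le R/2$. We may assume $v\in Q:=Q_t(G)$. With $X=F_s(G',v)\cap Q$,
$$d_t(G,v)\le f_t(X\mid Q\setminus X)\le f'_s(X\mid Q_s(G'-v))\le d_s(G',v).$$

2. Choose $s\in[t,t+\delta]$ such that $F=F_s(G,v)$ has at most $R/2$ elements. Put $Q=Q_s(G-v)$ and $Q'=Q_{t+3\delta}(G'-v)$. Since $f_s(F\cap Q'\mid Q)\le0$,
$$d_s(G,v)=f_s(F\mid Q)\le f_s\big(F\setminus Q'\mid Q\cup(F\cap Q')\big)\le f'_{t+3\delta}(F\setminus Q'\mid Q')\le d_{t+3\delta}(G',v).$$
In both cases, monotonicity in $t$ completes the proof. $\square$

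## 3 Local limits

Call a deterministic sequence of graphs, with parameters satisfying (1.3), *typical* if the law of every fixed-radius ball around a uniformly random vertex of either colour converges to that of the Poisson tree. In this tree white vertices have $\mathrm{Poi}(b)$ children and black vertices have $\mathrm{Poi}(a)$ children. Deleting $o(n)$ vertices preserves typicality.

In $G(m,n,p)$, the number of balls of a given isomorphism type changes by $O(1)$ when one edge changes. Condition on the number of edges and apply Azuma's inequality. It follows that the frequency of this type is within any fixed distance of its Poisson limit with probability $1-e^{-\Omega(n)}$. Thus limits along all typical sequences are limits in probability for the random graph.

**Lemma 3.1.** *Let $r_u$ be the distance of $u$ from the origin in the optimal embedding. For all $R,\varepsilon>0$ there is a function $\rho$ of balls of some fixed radius with the following property. Along every typical sequence, eventually $|r_u-\rho(u)|\le\varepsilon$ holds throughout the $R$-ball of a uniformly random vertex with probability at least $1-\varepsilon$.*

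*Proof.* Ball sizes are tight, so it suffices to approximate $r$ in mean square. The vector $r$ minimises $\|r\|^2$ subject to $r_u+r_{u'}\ge1$ on edges. Hence every feasible $r'$ satisfies $\|r'-r\|^2\le\|r'\|^2-\|r\|^2$. In particular, removing all edges at $j$ vertices changes $r$ by at most $j$ in squared norm. We may therefore assume bounded degrees.

Let $x$ minimise $\|x\|^2+M\sum_{uu'\in E}(1-x_u-x_{u'})_+^2$. Then $\|x\|\le\|r\|$, and the squared violations sum to $O(n/M)$. Adding to each coordinate its largest violation gives a feasible vector, so $\|x-r\|^2=O(n/\sqrt M)$. Gradient descent from $0$ converges to $x$ at a geometric rate depending only on $M$ and the degree bound. Each iterate is a function of balls of fixed radius. $\square$

We write $G+v$ for $G$ with a new white vertex, joined to each black vertex independently with probability $p$. The expectation over these edges is $\mathbb E_v$.

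**Proposition 3.2.** *Along all typical sequences the following hold, with the same limits.*

1. *The measures $p\sum_{u\in W}\Delta_{t(u)}$ converge to a measure $\mu$ of mass $a$, and $p\alpha_t\to A(t)$.*
2. *For all but countably many $t$, both $d_t(G,u)$ for a uniformly random white vertex $u$ and $d_t(G+v,v)$ converge in law to $D_t$. There are corresponding limits $D'_t$ for black vertices.*
3. *With all variables on the right independent,*
$$D_{t\pm}\overset{d}{=}\Big(t-\sum_{i\le\mathrm{Poi}(b)}D'_{t\pm,i}\Big)_+,\qquad D'_{t\pm}\overset{d}{=}(1-S_{t\pm})_+,\qquad S_{t\pm}=\sum_{i\le\mathrm{Poi}(a)}D_{t\pm,i}. \tag{3.1}$$
*Furthermore,*
$$A(t)=ta\,\mathbb P(D_{t-}>0)+b\,\mathbb P(S_{t-}\le1). \tag{3.2}$$

*Proof.* 1. Use Lemma 3.1 and (2.1). Tightness follows from $t(u)\le\deg u$ for white $u$.

2. Take two typical sequences and couple their random roots so that large balls agree whp. By Lemma 3.1, condition 1 of Lemma 2.5 holds whp. Hence, for $t<t'$, every subsequential limit law at $t$ is stochastically dominated by every subsequential limit law at $t'$. The limit is therefore unique outside a countable set of $t$.

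For $G+v$, couple the balls around the neighbours of $v$ and use condition 2. The two families of limits agree, because $G(m,n,p)+v$ has the law of $G(m+1,n,p)$.

3. Let $u_1,u_2,\dots$ be the neighbours of $v$ in random order. Then
$$d_t(G+v,v)=\Big(t-\sum_i d_t(G-u_1-\dots-u_{i-1},u_i)\Big)_+.$$
Given the earlier neighbours, $u_i$ is uniform in a typical graph. So the summands are asymptotically independent copies of $D'_t$. Exchanging colours and taking one-sided limits gives (3.1).

By (2.2), $d_s(G,u)\ge s-t(u)$, and $d_s(G,u)=0$ when $t(u)\ge s$. With the corresponding facts for black vertices, this gives
$$A(s)=sa\,\mathbb P(D_s>0)+b\,\mathbb P(S_s<1)$$
for all but countably many $s$. For $s<t$, (2.2) also shows that $D_s$ is dominated by $(D_{t-}-(t-s))_+$. Thus $\mathbb P(D_s>0)\le\mathbb P(D_{t-}>0)$ and $\mathbb P(S_s<1)\ge\mathbb P(S_{t-}\le1)$. As $s\uparrow t$, weak convergence gives the reverse inequalities. $\square$

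We have $D_t\le t$, and the isolated vertices make $\mathbb ED_t$ grow at rate at least $e^{-b}$. So there is a unique $t^*\in(0,\infty)$ with $a\,\mathbb ED_{t^*-}\le1\le a\,\mathbb ED_{t^*+}$. From now on $q=1-p$.

**Corollary 3.3.** *For $0<t_1<t^*<t_2$ there are $\beta,\varepsilon>0$ such that, uniformly for $|m'-m|\le\varepsilon m$, the graph $G=G(m',n,p)$ satisfies*
$$(m'+1)\,|\log q|\;\mathbb E_v d_{t_1}(G+v,v)\le1-\beta,\qquad p\sum_{u\in W}d_{t_2}(G,u)\ge1+\beta \tag{3.3}$$
*with probability $1-e^{-\Omega(n)}$. Moreover, $t^*$ is continuous in $(a,b)$.*

*Proof.* For small $\beta$, (3.3) eventually holds along every typical sequence. It therefore holds whenever $n$ is large and $pm'$, $pn$ and finitely many ball frequencies are close enough to their limits. Otherwise a diagonal sequence would be a typical counterexample. Now use the concentration of these frequencies. The same argument applies to parameters near $(a,b)$, and places their value of $t^*$ in $[t_1,t_2]$. $\square$

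## 4 The exceptional level

**Lemma 4.1.** *Fix a vertex set $K$ in $G(m,n,p)$, and condition on $G[K]$ and $H=G-K$. Suppose that the pieces of $G[K]$ have $k_j\ge1$ white vertices and levels $t_j$. Then $K$ is a union of pieces of $G$ with probability*
$$q^{\sum_jk_j\alpha_{t_j}(H)}. \tag{4.1}$$
*Given all pieces of $G$ with their internal edges, the pairs in $W(K')\times B(K'')$ for pieces $K''\prec K'$ are independent edges of probability $p$.*

*Proof.* The event is that the pieces of $G[K]$ and $H$ together satisfy Lemma 2.2. Between pieces of sizes $(k,l)$ and $(k',l')$ this forbids exactly $\max(kl',k'l)$ pairs, whichever comes first. Sum over the pieces of $H$ and use (2.1). Lemma 2.2 puts no condition on the other pairs, which proves the last assertion. $\square$

Let $Z_m(k,l)$ be the expected number of pieces of size $(k,l)$, where $k\ge1$, and let $P(k,l)$ be the probability that $G(k,l,p)$ is stable. With $t=l/k$ and $H=G(m-k,n-l,p)$, the lemma gives

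$$Z_m(k,l)=\binom mk\binom nl P(k,l)\;\mathbb E\,q^{k\alpha_t(H)}. \tag{4.2}$$

By Lemma 2.2, $P(k,l)\le s(k,l)p^{k+l-1}$, with asymptotic equality for fixed $k,l$.

Call $\tau>0$ *admissible* if for every $\delta>0$ there are $C,c>0$ such that, for large $n$,

$$Z_m(k,l)\le Cne^{-c(k+l)}\qquad\text{whenever }|l/k-\tau|\ge\delta. \tag{4.3}$$

**Proposition 4.2.** *The level $t^*$ is admissible.*

*Proof.* Fix $(k,l)$ and $t=l/k$, and write $Z_m=Z_m(k,l)$. Sums over $K$ run over the pieces of $G(m,n,p)$ of this size.

First let $t\le t^*-\delta$. Add a white vertex to $H$ in (4.2) and use Lemma 2.4(2). This gives
$$Z_{m+1}=\frac{m+1}{m+1-k}\;\mathbb E\sum_K\mathbb E_v\,q^{k\,d_t(G+v,v)}.$$
We have $q^x\ge1-x|\log q|$. Under (3.3), each piece therefore contributes at least
$$\frac{1-(1-\beta)k/(m+1)}{1-k/(m+1)}\ge1+\frac{\beta k}{m+1}.$$
Hence $Z_m\le(1+\beta k/(m+1))^{-1}Z_{m+1}+e^{-\Omega(n)}$. Corollary 3.3 allows us to iterate this $\lfloor\varepsilon m\rfloor$ times. The last term is at most $2m$, since it counts pieces. We obtain $Z_m\le Cne^{-ck}$.

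Now let $t\ge t^*+\delta$. Delete a white vertex from $H$ and use Lemma 2.4(3). This gives
$$Z_{m-1}=\mathbb E\sum_K\frac1m\sum_{u\in W\setminus K}q^{-k\,d_t(G,u)}.$$
We have $q^{-x}\ge1+px$, and $d_t(G,u)=0$ for $u\in K$. Under (3.3), each piece contributes at least
$$1-\frac km+\frac km\,p\sum_{u\in W}d_t(G,u)\ge1+\frac{\beta k}m.$$
Iterating downwards again yields $Z_m\le Cne^{-ck}$.

This proves (4.3) when $l/k$ is bounded. If $l/k$ exceeds a large constant, then $s(k,l)\le k^ll^k$ gives directly
$$Z_m\le p^{-1}(2eal/k)^k(2ebk/l)^l\le p^{-1}2^{-l}.\qquad\square$$

**Remark.** The exponent $k\alpha_t(H)$ in (4.2) is symmetric in the colours. Adding and deleting black vertices therefore produces a second admissible level, which equals $1/t^*$ if $a=b$. If two different levels are admissible, then (4.3) holds for all $(k,l)$.

*Proof of Theorem 1.1(1) and (2).* Part 1 follows from Proposition 4.2 and Lemma 2.3.

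For fixed $(k,l)$, (4.2) and Proposition 3.2 give $pZ_m(k,l)\to z(k,l)$. By Lemma 4.1, the expected number of ordered pairs of such pieces is $(z(k,l)^2+o(1))/p^2$. So $p$ times their number tends to $z(k,l)$ in probability. Define
$$\theta=a-\sum_{k,l}k\,z(k,l).$$
This is the limiting mass of white vertices in pieces with more than $L$ vertices, as first $n\to\infty$ and then $L\to\infty$. By (4.3), this mass concentrates at $t^*$, which proves (1.4). Finally, the optimal embedding has value $1/\lambda^*=\sum_{u\in W}t(u)/(1+t(u))$. $\square$

## 5 Large components

We select the large pieces by marking vertices at random. This is the ghost field of percolation theory [1]. It suits (4.1) because the probability that the remaining graph is unmarked does not depend on its pieces.

**Proposition 5.1.** *Let $\tau$ be admissible. For every bounded continuous $\varphi$,*
$$\mathbb E\,\varphi(D_{\tau-})=\frac\theta a\,\varphi(0)+\mathbb E\big[\varphi(D_{\tau+})\,e^{-\theta D_{\tau+}}\big]. \tag{5.1}$$
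*If $\tau$ is rational, then $D_{\tau-}$ and $D_{\tau+}$ take values in $\mathbb Z+\tau\mathbb Z$.*

*Proof.* Mark each white vertex independently with probability $\varepsilon\le1/2$. Let $K$ be the union of the pieces of $G$ that contain a mark, with white sizes $k_j$ and levels $t_j$. Put $H=G-K$ and $x_s=d_s(H+v,v)$.

In a second experiment take $G'=G(m+1,n,p)$, define $K'$ and $H'$ in the same way, and let $v$ be a uniformly random white vertex. Put $y_s=d_s(H',v)$ if $v\notin K'$, and $y_s=0$ otherwise.

Apply (4.1) in both experiments and sum over the marked graph on $K$. For every bounded function $\Phi$ of a path $(x_s)_{s\geq0}$, this gives
$$\mathbb E[\Phi(y);\,v\notin K']=\mathbb E[\Phi(x)\Lambda],\qquad\Lambda=(1-\varepsilon)\,q^{\sum_jk_jx_{t_j}}. \tag{5.2}$$
Since $x_s\le s$, we have $q^n/2\le\Lambda\le1$. In particular, $\Lambda$ is bounded away from $0$.

*Step 1: the path $x$ has no jump at $\tau$ in the limit.* Fix $\varepsilon$. By Helly's theorem, pass to a subsequence along which $\mathbb Ex_s\to\bar x(s)$ and $\mathbb Ey_s\to\bar y(s)$ for all $s$.

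Let $h(\delta)$ be the least denominator of a fraction $t$ with $0<|t-\tau|\le\delta$. Along some sequence $\delta\to0$ we have $h(\delta)\ge(2\delta)^{-1/2}$. This is clear for rational $\tau$. Otherwise take $\delta=1/(2j^2)$, where $j$ runs through the denominators of the convergents of $\tau$. Along this sequence,
$$\zeta(\delta):=(1-\varepsilon)^{h(\delta)}=o(\delta).$$
A piece on any such level $t$ is unmarked with probability at most $\zeta(\delta)$.

Let $s\in[\tau+\delta/2,\tau+\delta]$ and $F=F_s(H+v,v)$. Let $U$ consist of the black vertices of $H$ with level in $(\tau,\tau+\delta]$, so that $p\,\mathbb E|U|=O(\zeta(\delta))$. If $F$ has no neighbour in $H$ with level in $(\tau,s]$, then
$$x_\tau\ge f_\tau(F\mid Q_\tau(H))=x_s-(s-\tau)|F|.$$
The set $F$ is determined by the pieces, the marks and the edges at black vertices of level above $s$. Given these, its edges to black vertices of lower level are independent, by Lemma 4.1. Consequently
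$$\mathbb E(x_s-x_\tau)\le\mathbb E\big[|F|\,(\delta+sp|U|)\big].$$
Averaging over $s$ and using (2.2), we get
$$\bar x(\tau+\delta/2)-\bar x(\tau)\le2\big(\bar x(\tau+\delta)-\bar x(\tau+\delta/2)\big)+O(\zeta(\delta)/\delta).$$
As $\bar x$ is monotone, the right side tends to $0$. Thus $\bar x(\tau+)=\bar x(\tau)$.

For the other side, use the second experiment on the event $v\notin K'$. Let $s\in[\tau-\delta,\tau-\delta/2]$, $F=F_s(H',v)$ and $Y=N(F)\setminus N(Q_s(H')\setminus F)$, with neighbourhoods taken in $H'$. Then $y_s=s|F|-|Y|$, so $|Y|\le\tau|F|$.

Let $U'$ consist of the white vertices of $H'$ with level in $(\tau-\delta,\tau)$. Suppose that $v\notin U'$ and that $Y$ has no neighbour with level in $(s,\tau)$. Removing $F$ from the smallest maximiser of $f_\tau$ then shows that $y_\tau\le\tau|F|-|Y|$. The sets $F$ and $Y$ are determined by the pieces, the marks and the edges at white vertices of level at most $s$. Lemma 4.1 therefore gives
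$$\mathbb E(y_\tau-y_s)\le\mathbb E\big[|F|\,(\delta+\tau^2p|U'|)\big]+\tau\zeta(\delta).$$
Averaging as before, $\bar y(\tau-)=\bar y(\tau)$. By (5.2) and the lower bound on $\Lambda$, also $\bar x(\tau-)=\bar x(\tau)$.

*Step 2: identification of the limits.* Choose a diagonal subsequence and $\varepsilon,\delta\to0$, slowly enough that the following hold in probability or in law.

(a) Both $x_{\tau+\delta}-x_{\tau-\delta}$ and $y_{\tau+\delta}-y_{\tau-\delta}$ tend to $0$.

(b) In both experiments, the marked pieces have $(\theta+o(1))/p$ white vertices. Those with level outside $[\tau-\delta,\tau+\delta]$ have $o(n)$ vertices in total.

(c) We have $d_{\tau+\delta}(G+v,v)\to D_{\tau+}$ and $d_{\tau-\delta}(G',v)\to D_{\tau-}$.

Here (a) comes from Step 1 and (5.2), (b) from (4.3) and the definition of $\theta$, and (c) from Proposition 3.2.

By Lemma 2.4(2), $x_{\tau+\delta}\ge d_{\tau+\delta}(G+v,v)$. For fixed $s>\tau$, let $K_{>s}$ be the union of the marked pieces above level $s$. The same lemma gives
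$$x_\tau\le x_s=d_s(G-K_{>s}+v,v).$$
By (b), only $o(n)$ vertices are deleted here, so Proposition 3.2 applies. Letting $s\downarrow\tau$, we conclude that $x_\tau\to D_{\tau+}$ in law.

Likewise, Lemma 2.4(3) gives $y_{\tau-\delta}\le d_{\tau-\delta}(G',v)$. For fixed $s<\tau$ it also gives $y_\tau\ge y_s=d_s(G'-K'_{<s},v)$ whp. Hence $y_\tau\to D_{\tau-}$ in law.

Each term $k_jx_{t_j}$ is at most the number of black vertices in its piece. So (a) and (b) imply $\Lambda=e^{-\theta x_\tau}+o(1)$ and $\mathbb P(v\in K')\to\theta/a$. Now (5.2) turns into (5.1). Finally, $x_\tau$ and $y_\tau$ lie in $\mathbb Z+\tau\mathbb Z$, which is closed for rational $\tau$. $\square$

*Proof of Theorem 1.1(4).* Taking $\varphi=1$ in (5.1) gives (1.5). The right side of (1.5) is strictly concave in $\theta$, so there is at most one positive root. If $\theta=0$, then (5.1) shows that $a\,\mathbb ED_{t^*+}=a\,\mathbb ED_{t^*-}=1$, and there is no positive root. $\square$

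A large piece could still break into small components if its level has a small denominator. The next result excludes this.

**Proposition 5.2.** *The expected proportion of white vertices in pieces of level exactly $t^*$ with more than $L$ vertices tends to $0$, as first $n\to\infty$ and then $L\to\infty$.*

*Proof.* We may assume $\theta>0$ and $t^*=\tau=l_0/k_0$ in lowest terms.

*Step 1: an exponential tilt.* Let $\nu^\pm$ be $a$ times the law of $D_{\tau\pm}$, and let $\pi^\pm$ be $b$ times the law of $D'_{\tau\pm}$, all restricted to $(0,\infty)$. By (5.1),
$$\nu^-=e^{-\theta x}\nu^+,\qquad\int(1-e^{-\theta x})\,d\nu^+=\theta.$$
Hence the law of $S_{\tau-}$ has density $e^{\theta(1-s)}$ with respect to that of $S_{\tau+}$. The second equation in (3.1) now gives $\pi^-=e^{\theta y}\pi^+$. Inserting this in the first gives $\int(e^{\theta y}-1)\,d\pi^+=\theta\tau$. Since $x<2\sinh(x/2)$ for $x>0$, it follows that
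$$\int xe^{\theta x/2}\,d\nu^-<1,\qquad\int ye^{-\theta y/2}\,d\pi^-<\tau. \tag{5.3}$$

Put $\nu_j=a\,\mathbb P(D_{\tau-}=j/k_0)$ for $1\le j\le l_0$, and $\pi_i=b\,\mathbb P(S_{\tau-}=1-i/k_0)$ for $0\le i\le k_0$. Larger indices have value $0$. By (3.1),
$$\nu_j=X\,[\xi^{l_0-j}]\exp\Big(\sum_{i\ge0}\pi_i\xi^i\Big),\qquad\pi_i=Y\,[\xi^{k_0-i}]\exp\Big(\sum_{j\ge1}\nu_j\xi^j\Big), \tag{5.4}$$
where $X=ae^{-\sum\pi_i}$ and $Y=be^{-\sum\nu_j}$. By (3.2), $X^kY^l=a^kb^le^{-kA(\tau)}$ whenever $l/k=\tau$.

With $\rho=e^{\theta/(2k_0)}$, replace $(\nu_j,\pi_i,X,Y)$ by $(\rho^j\nu_j,\rho^{-i}\pi_i,\rho^{l_0}X,\rho^{-k_0}Y)$. This preserves (5.4) and the products $X^kY^l$. By (5.3), the new values satisfy
$$\beta_1:=k_0-\sum_jj\nu_j>0,\qquad\beta_2:=l_0-\sum_ii\pi_i>0.$$

*Step 2: the tree series decays exponentially.* Define the positive numbers
$$g_j=k_0-\sum_{j'<j}j'\nu_{j'},\qquad g'_i=l_0-\sum_{i'\le i}i'\pi_{i'}.$$
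Differentiating the exponentials in (5.4) gives
$$(l_0-j)\nu_j=\sum_ii\pi_i\nu_{i+j},\qquad(k_0-i)\pi_i=\sum_jj\nu_j\pi_{i+j}.$$
Summing these identities over tails yields
$$\sum_{i\ge0}\nu_{i+j}g'_i=\sum_{j'\ge j}j'\nu_{j'}=g_j-\beta_1,\qquad\sum_{j\ge1}\pi_{i+j}g_j=\sum_{i'>i}i'\pi_{i'}=g'_i-\beta_2.$$
The left sides are the derivatives of the right sides of (5.4) in the direction $(g,g')$. A small step in this direction therefore turns every equation of (5.4) into a strict inequality "$>$". These inequalities persist when $X,Y$ are replaced by slightly larger numbers $X_1,Y_1$.

Root a stable tree of level $\tau$ at its first white vertex, and scale its unique flow by $k_0$. The flow becomes integral. By stability, each other white vertex sends positive flow to its parent. The system (5.4) is the recursion for the exponential generating functions of the branches of such trees, indexed by the colour of the top vertex and the flow to its parent.

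By induction on the height, the supersolution just found bounds these generating functions at $(X_1,Y_1)$. Hence $\sum_{l/k=\tau}k\,s(k,l)X_1^kY_1^l/(k!\,l!)$ is finite. It follows that $z(k,\tau k)\le Ce^{-3ck}$ for some $C,c>0$.

As in Corollary 3.3, $p\alpha_\tau(G)\ge A(\tau)-c/2$ with probability $1-e^{-\Omega(n)}$. Deleting $k$ white and $l$ black vertices lowers $\alpha_\tau$ by at most $\tau k+l$. So for a small enough $\varepsilon>0$, (4.2) gives
$$Z_m(k,\tau k)=O(ne^{-ck})\qquad(k\le\varepsilon n).$$

*Step 3: whp no piece of level $\tau$ has $k>\varepsilon n$.* For a white vertex $u$ of level $\tau$, let $T(u)$ be the smallest tight set of that level containing $u$. Let $R$ be the set of those $u$ with $|T(u)|>\varepsilon n$. The first white vertex of any piece in question lies in $R$.

By (4.1), all vertex sets of a given size are equally likely to be pieces. So the expected number of pieces in question that avoid the first $L$ white vertices is $O((1-\varepsilon n/m)^L)$. By symmetry it suffices to prove $\mathbb E|R|=o(n)$.

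Form $\widetilde G$ by joining a random isolated white vertex $v$ to a random black vertex $x$. Given all white vertices of degree at least two, the number of degree one is binomial with variance $\Theta(n)$ whp. Thus the laws of $\widetilde G$ and $G$ have total variation distance $o(1)$.

Let $J(G)$ count the white vertices of level below $\tau$. By Lemma 2.4(1), $J(\widetilde G)\ge J(G)-1$. Fix a flow on level $\tau$. With probability at least $\tau|R|/n$, the vertex $x$ receives flow from some $u\in R$. In that case, the maximisers of $f_\tau$ in $\widetilde G$ arise by adding $v$ to those maximisers in $G-v$ whose neighbourhood contains $x$. All of these contain $T(u)$, so $J(\widetilde G)\ge J(G)-1+\varepsilon n$. Therefore
$$\varepsilon\tau\,\mathbb E|R|\le\mathbb EJ(\widetilde G)-\mathbb EJ(G)+o(n)=o(n).\qquad\square$$

*Proof of Theorem 1.1(3).* Components lie in pieces, which gives the upper bound.

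For the lower bound, fix $L$ and choose $\delta$ such that all fractions other than $t^*$ within $\delta$ of $t^*$ have denominator greater than $L$. By Propositions 4.2 and 5.2, whp at least $(\theta-o(1))/p$ white vertices lie on these levels. By Lemma 2.3(1), their components have more than $L$ vertices in every optimal weighting.

Since $L$ was arbitrary, the pieces of unbounded size contribute $o(n)$ components. Among the pieces of a fixed size, all but $O(1)$ in expectation are trees. A tree has only one flow, so its components do not depend on the weighting. By Lemma 4.1, given their vertex sets, tree pieces are independent uniformly random stable trees. Thus the multiplicity is $(\kappa+o(1))/p$, where $\kappa=\sum_{k,l\ge1}z(k,l)c(k,l)$ and $c(k,l)$ is the mean number of components of the flow on a stable tree of size $(k,l)$. $\square$

## 6 Conclusion

It remains to treat equal colour classes and to show that the exceptional level can lie anywhere.

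*Proof of Theorem 1.1(5).* By the remark after Proposition 4.2, both $t^*$ and $1/t^*$ are admissible. If $t^*\ne1$, then $\theta=0$ and whp all pieces have $O(\log n)$ vertices. In either case the level $1$ is admissible.

By Proposition 5.1, $D_{1\pm}\in\{0,1\}$. Put $u_\pm=c\,\mathbb P(D_{1\pm}=1)$. Then (5.1) gives $\theta=u_+-u_-$. By symmetry, $D'_{1\pm}$ has the law of $D_{1\mp}$. So (3.1) and (3.2) read
$$u_\pm=ce^{-u_\mp},\qquad A(1)=u_-+u_++u_-u_+.$$

The equation $x=c\exp(-ce^{-x})$ has one root for $c\le e$ and three for $c>e$; see [9]. Hence $\theta=0$ for $c\le e$. For $c<e$ the root is below $1$, so $t^*>1$ and all components are logarithmic.

Let $c>e$. The Karp–Sipser formula [9] holds for all sequences converging locally to the Poisson tree [4]. It gives the matching number $(2-(\gamma_*+\gamma^*+\gamma_*\gamma^*)/c+o(1))n$. By König's theorem,
$$A(1)=\gamma_*+\gamma^*+\gamma_*\gamma^*.$$
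Put $y=ce^{-x}$ and $g(x)=ce^{-y}+y(1+x)$. The two expressions for $A(1)$ say that $g(u_-)=g(\gamma_*)$. Since $g'(x)=y(ce^{-y}-x)$, the function $g$ is strictly monotone between consecutive roots. As $u_-\le u_+$, the value $u_-$ is the smallest or the middle root, and so $u_-=\gamma_*$. Thus $\theta=\gamma^*-\gamma_*>0$, which forces $t^*=1$. $\square$

*Proof of Theorem 1.1(6).* Fix $t_0>0$ and let $a\to\infty$ with $t_0/2\le b/a\le2t_0$. We have $kA(l/k)\ge\max(la,kb)$ and $s(k,l)/(k!\,l!)\le e^{k+l}$. Hence $\sum(k+l)z(k,l)\to0$ uniformly, and $\theta=a-o(1)>0$.

In any graph, the levels of the white vertices sum to the number of non-isolated black vertices. Since $t(u)\le\deg u$, this identity passes to the limit:
$$\theta t^*+\sum_{k,l}l\,z(k,l)=b(1-e^{-a}).$$
Thus $t^*=b/a+o(1)$. Fix a large $a$ and vary $b$. By Corollary 3.3, $t^*$ is continuous, so it takes the value $t_0$. $\square$

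Theorem 1.1 determines the total size of the unbounded components and their level, but not their individual sizes. We have not proved that, for $\theta>0$, some optimal weighting joins almost all of these vertices in a single giant component.
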